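# Approximating the Loop Cutset Problem in Linear Time and in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm, called RGA, that finds a loop cutset of a Bayesian network, or a vertex feedback set of a weighted graph, in $O(m+n)$ time. The weight of its output is at most $2-1/(40\Delta)$ times the minimum, where $\Delta$ is a bound on the degrees. The algorithm MGA of Becker and Geiger takes $O(m+n\log n)$ time and guarantees the ratio 2. RGA also has a deterministic parallel implementation with the same ratio, which runs in polylogarithmic time on $O(m+n)$ processors.

## 1 Introduction

Inference by conditioning [Pe86] fixes the values of some variables of a Bayesian network, called a loop cutset, and solves one singly-connected problem for each assignment of these values. Minimizing the number of assignments is NP-hard. One therefore looks for a fast algorithm whose loop cutset is provably close to the best one.

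Bar-Yehuda et al. [BGNR94] reduced this task to the Weighted Vertex Feedback Set (WVFS) problem. Becker and Geiger [BG94] then showed that their algorithm MGA approximates WVFS within a factor of 2 in $O(m+n\log n)$ time, where $n$ is the number of vertices and $m$ the number of edges. Bafna, Berman and Fujito [BBF99] obtained the factor 2 independently, and the report version of their paper gives a better ratio for graphs of bounded degree. Chudak et al. [CGHW98] explained both algorithms in primal-dual terms. Recently, Chandrasekaran, Chekuri and Kulkarni [CCK26] reached the factor 2 by iterative rounding. To our knowledge, the factor 2 has been achieved neither in linear time nor in deterministic polylogarithmic parallel time.

This paper achieves both, with a ratio strictly below 2. Let $\Delta$ be the largest degree of a vertex of finite weight. Our algorithm RGA has performance ratio at most $2-1/(40\Delta)$ (Theorem 6). It runs in $O(m+n)$ time on the random access machine specified in Section 2 (Theorem 8). It also runs in $O(\log^4(m+n))$ time on $O(m+n)$ processors (Theorem 9).

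The sequential time bound is optimal, and so is the leading constant of the ratio unless P = NP. Indeed, vertex cover reduces to WVFS with no loss in the ratio, and a recent preprint [Op26] proves that approximating vertex cover within any constant below 2 is NP-hard. We do not claim that the term $1/(40\Delta)$ is the best obtainable in polynomial time.

Two features of MGA stand in the way of a faster algorithm. It selects vertices in an exact greedy order, which calls for a priority queue. It then makes its output minimal, which calls for connectivity tests; Chen and He [CH97] parallelized the latter task for special classes of graphs. We replace minimality by a weaker condition that can be tested locally. We also place extra charges on two kinds of small subgraphs. These charges leave a surplus in the analysis at every vertex of the output, and the surplus pays for replacing the exact order by logarithmically many rounds.

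Several ingredients are borrowed. Weights are decomposed by the local ratio method [BE85]. Charging a vertex its degree minus one, and treating certain cycles separately, comes from [BBF99]. The handling of vertices of degree 2 follows [BGNR94]. Our parallel charging routine is in the spirit of the primal-dual vertex cover algorithm of [KVY94].

Section 2 recalls the reduction from loop cutsets to WVFS. Section 3 presents RGA and bounds its ratio. Section 4 gives the two implementations.

## 2 The Loop Cutset Problem

Let $D$ be the directed acyclic graph of a Bayesian network. A *loop* of $D$ is a subgraph that becomes a cycle when directions are ignored. A *loop cutset* is a vertex set that contains, for each loop, the tail of some edge of that loop. The weight of a vertex is the logarithm of its domain size. A loop cutset of minimum weight thus minimizes the number of assignments.

Our undirected graphs may have parallel edges and self-loops, and a self-loop counts twice in the degree $d(v)$. A *vertex feedback set* (VFS) of $G$ is a vertex set that meets every cycle. Given weights $w(v)\in[0,\infty]$, the WVFS problem asks for a VFS of minimum weight, and we denote this weight by $\mathrm{opt}(G,w)$. For any function $h$ on vertices we write $h(Y)=\sum_{v\in Y}h(v)$.

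The reduction of [BGNR94] builds a *splitting graph* $D_s$. Each vertex $v$ becomes an edge $v_{\rm in}v_{\rm out}$, and each edge $u\to v$ becomes an edge $u_{\rm out}v_{\rm in}$. The vertex $v_{\rm out}$ inherits the weight of $v$, and $v_{\rm in}$ has infinite weight.

A set $Z$ is a loop cutset exactly when deleting the edges that leave vertices of $Z$ turns $D$ into a forest. The graph so obtained also results from $D_s-\{v_{\rm out}:v\in Z\}$ by contracting the remaining edges $v_{\rm in}v_{\rm out}$. Hence the loop cutsets of $D$ correspond, with equal weights, to the finite-weight VFSs of $D_s$.

From now on we consider WVFS and put $N=m+n$. We assume that $G$ has a cycle and that $\mathrm{opt}(G,w)$ is finite, so $\Delta\ge2$.

Time is measured on a unit-cost random access machine. The input weights are used only in comparisons and in one rounded quotient per vertex (Eq. 2). All other arithmetic is on numbers of $O(\log N)$ bits. For integer weights that fit in a word, this is the usual word RAM.

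## 3 An Algorithm For The WVFS Problem

### 3.1 Reduced Graphs, Patterns and Anchors

As in [BG94], vertices of degree 2 are called *linkpoints* and vertices of larger degree are called *branchpoints*. A graph is *reduced* if all degrees are at least 2 and every edge either joins a linkpoint to a branchpoint or is a self-loop at a linkpoint.

To *clean* a weighted graph, first delete vertices of degree at most 1 for as long as there are any. Then, while two distinct linkpoints are adjacent, *bypass* the heavier one: delete it and merge its two edges into one. Ties are broken arbitrarily.

Every cycle through the heavier linkpoint also contains the lighter one. So cleaning preserves the optimum, and a VFS of the cleaned graph is a VFS of the original. If no edge has both endpoints at branchpoints, cleaning produces a reduced graph.

A reduced graph has three kinds of *patterns*. A pattern $P$ is a subgraph with a coefficient $a_P(v)\in\{1,2\}$ on each of its vertices. We set $a_P(v)=0$ elsewhere.

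* A **chain** consists of a linkpoint, its edges, and the branchpoints adjacent to it, called the *ends*. The two ends may coincide, and a linkpoint with a self-loop gives a chain without ends. The linkpoint has coefficient 1. The coefficient of an end is the number of edges of the chain at that end.
* A **ring** is a cycle that has at most one branchpoint, or has exactly two branchpoints of which at least one has degree at most 4. All its coefficients are 2.
* A **diamond** is a union of five chains with ends $xy$, $xu$, $xv$, $yu$, $yv$, where $x,y,u,v$ are distinct and $d(x)=d(y)=3$. The vertices $x$ and $y$ have coefficient 2, and the other seven vertices have coefficient 1.

Degrees here are taken in the whole graph. A subgraph that is both a chain and a ring counts as two patterns. Rings and diamonds are called *cyclic* patterns. No single vertex of a diamond other than $x$ or $y$ meets all its cycles. Therefore

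$$a_P(Y)\ge2\quad\text{for every cyclic pattern $P$ and every VFS $Y$.}\tag{1}$$

**Lemma 1** *In a reduced graph, $\sum_Pa_P(v)\le8d(v)$ for every vertex $v$. The patterns containing a given chain can be listed in constant time.*

**Proof:** A chain without two distinct ends lies on just one cycle. A ring containing any other chain consists of that chain and a parallel one, and has an end of degree at most 4. So a chain lies in at most three rings.

A diamond is determined by its chain $xy$, and each of its other chains shares an end of degree 3 with that one. So a chain lies in at most five diamonds. Finding these rings and diamonds requires scanning only the adjacency lists of a constant number of vertices of degree at most 4.

The coefficient of $v$ is at most its degree within $P$ when $P$ is a chain or a ring. It is at most $2/3$ of that degree when $P$ is a diamond. The sum is therefore at most $(1+3+10/3)\,d(v)$. □

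We now define our substitute for minimality. Let $F$ be a VFS of a reduced graph $H$. The *excess* of a tree (component) $T$ of $H-F$ is
$$\mathrm{ex}(T)=\sum_{x\in T}(d(x)-2),$$
with degrees taken in $H$. Exactly $\mathrm{ex}(T)+2$ edges join $T$ to $F$. The tree is *large* if $\mathrm{ex}(T)\ge3$, and *small* otherwise. A small tree has no branchpoint, or one of degree at most 4, or two of degree 3. It thus has at most seven vertices.

A vertex $v\in F$ is *anchored* in $(H,F)$ if at least one of the following holds:

* **(A1)** $v$ lies on a cycle that contains no other vertex of $F$;
* **(A2)** at least two edges join $v$ to large trees.

If $v$ is not anchored, then $F\setminus\{v\}$ is still a VFS. Passing to a smaller VFS only enlarges trees, so an anchored vertex stays anchored as long as it stays in the set.

### 3.2 The Round-Based Greedy Algorithm

We first round the weights. Let $\lambda$ be the least number such that the vertices of weight at most $\lambda$ form a VFS. Then
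$$\lambda\le\mathrm{opt}(G,w)\le n\lambda.$$
If $\lambda=0$, these vertices are an optimal solution and we output them. Otherwise, subdivide every edge by a new vertex of infinite weight, and put

$$\eta=\frac{\lambda}{6000N\Delta},\qquad w_0(v)=\left\lceil\frac{\min\{w(v),3n\lambda\}}{\eta}\right\rceil.\tag{2}$$

These are integers of size $O(N^3)$. Cleaning the subdivided graph under $w_0$ gives a reduced graph $G_0$.

Round $i$ has *length* $\delta_i$, defined by
$$t_0=0,\qquad \delta_i=1+\lfloor t_i/100\rfloor,\qquad t_{i+1}=t_i+\delta_i.$$
The round works on a reduced graph $G_i$ with vertex set $V_i$, degrees $d_i$ and set of branchpoints $B_i$. Let $\beta_i(v)$ be 1 for $v\in B_i$ and 0 otherwise.

**ALGORITHM RGA**

> **Input:** *A weighted undirected graph $(G,w)$.*
>
> **Output:** *A vertex feedback set $F$.*
>
> Construct $(G_0,w_0)$.
>
> **Phase 1.** For $i=0,1,\dots$, while $G_i$ is not empty:
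>
> 1. Choose an *amount* $c_P\in[0,\delta_i]$ for each pattern $P$ of $G_i$, and a set $S_i\subseteq V_i$. Define the *charges* and the new weights by
> $$g_i(v)=\sum_Pc_P\,a_P(v)-\delta_i\beta_i(v),\qquad w_{i+1}(v)=w_i(v)-g_i(v).$$
> The choice must satisfy:
>    * **(R1)** $w_{i+1}(v)\ge0$ for all $v\in V_i$;
>    * **(R2)** $w_{i+1}(v)\le2\delta_i$ for all $v\in S_i$;
>    * **(R3)** $c_P=\delta_i$ for every pattern $P$ disjoint from $S_i$.
> 2. Obtain $G_{i+1}$ by cleaning $G_i-S_i$ under $w_{i+1}$.
>
> **Phase 2.** Let $G_\ell$ be the empty graph reached, and set $F_\ell=\emptyset$. For $i=\ell-1,\dots,0$, discard vertices of $S_i$ from $F_{i+1}\cup S_i$ so as to obtain a VFS $F_i$ of $G_i$ in which every remaining vertex of $S_i$ is anchored.
>
> Output $F=F_0$.

Section 4 gives two ways to make the choice in Step 1, and the present analysis holds for every valid choice. Phase 2 can be carried out by discarding unanchored vertices one at a time, since $F_{i+1}\cup S_i$ is a VFS of $G_i$. Note that $F_i=F\cap V_i$. A charge may be negative, and the proofs allow for this.

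In a given round, let $z_p$ denote the amount of the chain with linkpoint $p$. For a branchpoint $x$, let $z(x)$ be the sum of $z_p$ over all edges $xp$.

**Lemma 2** *In round $i$ we have $z(x)\ge\delta_id_{i+1}(x)$ for every $x\in B_i\cap V_{i+1}$, and*
$$g_i(v)\ge\delta_i\,(d_{i+1}(v)-1)\quad\text{for every }v\in V_{i+1}.\tag{3}$$
*Consequently $\ell=O(\log N)$.*

**Proof:** If $z_p<\delta_i$, then by (R3) the linkpoint $p$ is in $S_i$ or has degree at most 1 in $G_i-S_i$. In both cases $p$ and its edges disappear before any bypassing takes place. Bypassing does not change the degrees of the remaining vertices, so both inequalities follow.

By Eq. 3 and (R1), a vertex $v\in V_{i+1}$ has $w_0(v)\ge t_{i+1}$. Since $t_1=1$ and $t_{i+1}\ge1.01\,t_i$, there are $O(\log N)$ rounds. □

**Lemma 3** *Every vertex of $F_i$ is anchored in $(G_i,F_i)$. Moreover, every vertex of $F_{i+1}$ satisfies there either (A2), or (A1) with a cycle disjoint from $S_i$.*

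**Proof:** We use downward induction on $i$. The vertices of $F_i\cap S_i$ are anchored by construction. Let $v\in F_{i+1}$, so that $v$ is anchored in $(G_{i+1},F_{i+1})$. The graph $G_i-S_i$ contains a subdivision of $G_{i+1}$ whose subdividing vertices are outside $F_i$. A cycle witnessing (A1) in $G_{i+1}$ therefore gives such a cycle in $G_i-S_i$.

Now suppose an edge joins $v$ to a large tree $T$ of $G_{i+1}-F_{i+1}$. The subdivided edge without $v$, together with the subdivided $T$, lies in one tree of $G_i-F_i$. That tree is large, because $d_i\ge d_{i+1}$ on $T$ and all degrees are at least 2. Distinct edges at $v$ give distinct edges in $G_i$, so (A2) is preserved as well. □

Put $f_i=|F_i|$ and
$$X_i=\sum_{x\in V_i\setminus F}(d_i(x)-2).$$
Both sequences are nonincreasing and vanish at $i=\ell$. For a cyclic pattern $P$ of $G_i$ let $s_P=4-a_P(F_i)$. Let $\sigma_i$ be the sum of $s_P$ over the cyclic patterns disjoint from $S_i$. The analysis rests on the inequalities

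$$s_P\ge0\qquad\text{and}\qquad X_i+\sigma_i\ge\tfrac65f_{i+1},\tag{4}$$

which are proved in Section 3.3. The margin of $6/5$ over 1 is the surplus mentioned in the introduction.

We compare both the optimum and the output with the quantities
$$L_i=\sum_pz_p-\delta_i|B_i|+2\sum_{P\text{ cyclic}}c_P.$$

**Lemma 4** $\ \mathrm{opt}(G_0,w_0)\ge\sum_{i<\ell}L_i$.

**Proof:** Let $Y$ be a VFS of $G_i$. The chains disjoint from $Y$, viewed as edges between their ends, form a forest on $B_i\setminus Y$. Their amounts thus total at most $\delta_i|B_i\setminus Y|$. Every other chain has $a_P(Y)\ge1$. Together with Eq. 1, this gives
$$g_i(Y)\ge\sum_pz_p-\delta_i|B_i\setminus Y|+2\sum_{P\text{ cyclic}}c_P-\delta_i|B_i\cap Y|=L_i.$$
Hence $\mathrm{opt}(G_i,w_i)\ge L_i+\mathrm{opt}(G_i,w_{i+1})$. By (R1), deleting $S_i$ cannot increase the last optimum, and cleaning preserves it. So
$$\mathrm{opt}(G_i,w_i)\ge L_i+\mathrm{opt}(G_{i+1},w_{i+1}),$$
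and summing over $i$ proves the lemma. □

**Lemma 5** $\ 2L_i-g_i(F_i)\ge\delta_i\,[\,X_i+\sigma_i-f_i-3(X_i-X_{i+1})\,]$.

**Proof:** By definition,
$$g_i(F_i)=\sum_{x\in F_i\cap B_i}(z(x)-\delta_i)+\sum_{p\in F_i\setminus B_i}z_p+\sum_{P\text{ cyclic}}c_P\,a_P(F_i).$$
Using $2\sum_pz_p\ge\sum_{x\in B_i}z(x)$ and $z_p\le\delta_i$, we get
$$2L_i-g_i(F_i)\ge\sum_{x\in B_i\setminus F}(z(x)-2\delta_i)-\delta_if_i+\sum_{P\text{ cyclic}}c_Ps_P.$$
The last sum is at least $\delta_i\sigma_i$, by (R3) and $s_P\ge0$.

In the first sum, the vertices of $V_{i+1}$ contribute at least $\delta_iX_{i+1}$, by Lemma 2. Each other vertex contributes at least $-2\delta_i$. There are at most $X_i-X_{i+1}$ such vertices, because each adds at least 1 to $X_i$ and nothing to $X_{i+1}$. The first sum is thus at least $\delta_i[X_{i+1}-2(X_i-X_{i+1})]$, as required. □

**Theorem 6** *Algorithm* RGA *outputs a vertex feedback set $F$ of $G$ with*
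$$w(F)\le\Big(2-\frac1{40\Delta}\Big)\,\mathrm{opt}(G,w).$$

**Proof:** All sums are over $0\le i<\ell$. Let $h_0\ge\dots\ge h_\ell=0$. Since $\delta_i\le1+t_{i+1}/100$, summation by parts gives

$$\sum_i\delta_i(h_i-h_{i+1})\le h_0+0.01\sum_i\delta_ih_i.\tag{5}$$

Let $\Phi=\sum_i\delta_if_i$. A vertex of $F_i\setminus F_{i+1}$ lies in $S_i$, so its final weight is at most $2\delta_i$ by (R2). Hence

$$w_0(F)\le\sum_ig_i(F_i)+2\sum_i\delta_i(f_i-f_{i+1}).\tag{6}$$

Combine Eq. 6 with Lemmas 4 and 5, and apply Eq. 5 to the sequences $X_i$ and $f_i$. As $\sigma_i\ge0$, we obtain
$$2\,\mathrm{opt}(G_0,w_0)-w_0(F)\ge0.97\sum_i\delta_i(X_i+\sigma_i)-1.02\,\Phi-3X_0-2f_0.$$
By Eqs. 4 and 5,
$$\sum_i\delta_i(X_i+\sigma_i)\ge1.2\sum_i\delta_if_{i+1}\ge1.2\,(0.99\,\Phi-f_0).$$
Now $0.97\cdot1.2\cdot0.99-1.02>1/8$, while $X_0\le2m$ and $f_0\le N$. Therefore

$$w_0(F)+\Phi/8\le2\,\mathrm{opt}(G_0,w_0)+10N.\tag{7}$$

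It remains to undo the rounding. Write $\mathrm{opt}=\mathrm{opt}(G,w)$. By Eq. 2, $\eta\,\mathrm{opt}(G_0,w_0)\le\mathrm{opt}+n\eta$. So Eq. 7 yields

$$\eta\,(w_0(F)+\Phi/8)\le2\,\mathrm{opt}+12N\eta\le\Big(2+\frac1{500\Delta}\Big)\mathrm{opt}<3n\lambda.\tag{8}$$

Thus $F$ has no vertex with $w(v)\ge3n\lambda$. It follows that $F$ is a VFS of $G$, that its vertices have degree at most $\Delta$, and that $w(F)\le\eta\,w_0(F)$.

Lemma 1 and Eq. 6 now give $w_0(F)\le8\Delta\Phi+2\Phi\le9\Delta\Phi$. Substituting in Eq. 8,
$$\frac{w(F)}{\mathrm{opt}}\le\frac{2+1/(500\Delta)}{1+1/(72\Delta)}\le2-\frac2{73\Delta}+\frac1{500\Delta}\le2-\frac1{40\Delta}.\qquad\Box$$

MGA has no such guarantee, even for $\Delta=3$. Take $k$ copies of $K_4$ minus an edge. Call the two nonadjacent vertices of each copy its *tips*, and join the copies tip to tip in a cycle by $k$ new edges. Give the tips weight 1 and the other vertices weight $1+\varepsilon$. MGA selects all $2k$ tips, and none of them is redundant, while the optimum is at most $k(1+\varepsilon)+1$. This example is the reason for charging diamonds.

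### 3.3 A Theorem about Anchored Vertex Feedback Sets

Let $H$ be a reduced graph and let $F$ be a VFS of $H$ all of whose vertices are anchored. Let $X=\sum_{x\notin F}(d(x)-2)$, and let $s_P=4-a_P(F)$ for each cyclic pattern $P$.

**Theorem 7** *(a) Every cyclic pattern has $s_P\ge0$.*

*(b) Let $S$ be a set of vertices. Let $F'\subseteq F$ consist of vertices that satisfy (A2), or satisfy (A1) with a cycle disjoint from $S$. Then*
$$X+\sum_{P\text{ cyclic},\ P\cap S=\emptyset}s_P\ \ge\ \tfrac65|F'|.$$

By Lemma 3, the theorem applies with $H=G_i$, $F=F_i$, $S=S_i$ and $F'=F_{i+1}$. This gives Eq. 4.

**Proof of (a):** An anchored linkpoint has no end in $F$, so no two distinct vertices of $F$ are adjacent. A ring is a cycle on at most four vertices. It therefore has at most two vertices in $F$, and $a_P(F)\le4$.

For a diamond, with $x,y,u,v$ as in its definition, there are three cases.

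*Neither $x$ nor $y$ is in $F$.* The three paths from $x$ to $y$ contain at most 1, 2 and 2 vertices of $F$. The total is 5 only if all five linkpoints are in $F$. But then $\{x\}$ and $\{y\}$ are distinct small trees, and the linkpoint between them is not anchored. So $a_P(F)\le4$.

*Exactly one of them, say $x$, is in $F$.* The three linkpoints next to $x$ are outside $F$. The remaining vertices of coefficient 1 form two adjacent pairs, so $a_P(F)\le2+1+1$.

*Both are in $F$.* No linkpoint of $P$ is in $F$. Suppose $u\in F$. Then two of the three edges at $x$ lead to linkpoints whose other end is in $F\setminus\{x\}$. Neither edge can serve in (A1) or (A2), so $x$ is not anchored, a contradiction. The same argument excludes $v$, and $a_P(F)=4$. □

**Proof of (b):** The number $X$ is the total excess of the trees of $H-F$. All the excesses and all the terms $s_P$ are nonnegative. We distribute them so that each vertex of $F'$ receives at least $6/5$.

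A large tree $T$ sends $\mathrm{ex}(T)/(\mathrm{ex}(T)+2)\ge3/5$ along each edge that joins it to $F$. This provides for all vertices that satisfy (A2).

For every other $v\in F'$, fix a cycle $C_v$ that avoids $S$ and meets $F$ exactly in $v$. If $C_v$ is a ring, its term $s_P$ equals 2, and we give it to $v$.

Suppose $C_v$ is not a ring. The path $C_v-v$ lies in a tree $T$, which is small because $v$ fails (A2). The branchpoints of $T$ have degree at most 4, so $C_v$ must have at least three branchpoints. Hence $v$ is a branchpoint, $T$ has exactly two branchpoints $x$ and $y$, both of degree 3, and $C_v$ consists of three chains $vx$, $xy$, $yv$.

The tree $T$ has excess 2. Four edges join it to $F$, and at least two of them go to $v$. So at most two vertices of $F'$ use $T$ in this way.

* If $v$ is the only one, it receives the excess of $T$.
* If there is a second vertex $u$, then $C_u$ and $C_v$ use the same chain $xy$, because $T$ is a tree. Thus $C_u\cup C_v$ is a diamond that avoids $S$ and meets $F$ exactly in $\{u,v\}$. Its term $s_P$ equals 2. We give this term to $u$ and the excess of $T$ to $v$.

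No excess and no term has been used twice. □

## 4 Running Time

### 4.1 A Linear-Time Implementation

**Theorem 8** RGA *can be implemented deterministically in $O(m+n)$ time.*

**Proof:** We cannot afford to scan $G_i$ in every round. We therefore work only where the graph changes or where a weight is about to run out.

*Finding $\lambda$.* Give each edge the smaller weight of its endpoints. In decreasing order of these values, with ties broken by index, $\lambda$ is the value of the first edge that closes a cycle. We find this edge by Camerini's halving method [Ca78]. Split the edges at the median, using linear-time selection [BFPRT73]. If the first half contains a cycle, discard the second half. Otherwise contract the first half. Drop isolated vertices and repeat until one edge is left. The total time is $O(N)$.

*Maintaining the graph.* We use doubly linked adjacency lists. An *elementary operation* deletes an edge, deletes an isolated vertex, or bypasses a linkpoint. If round $i$ performs $k_i$ such operations, then $\sum_ik_i=O(N)$. With a work list of the vertices whose edges have changed, Step 2 takes $O(1+k_i)$ time. All operations are logged so that they can be undone.

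*Maintaining the patterns.* Every vertex keeps a doubly linked list of its patterns, and its *rate*
$$\rho_i(v)=\sum_Pa_P(v)-\beta_i(v).$$
We have $1\le\rho_i(v)\le8d_i(v)$. Call a vertex *touched* in round $i$ if an edge at it is deleted or created. There are $O(k_i)$ touched vertices.

Let $P$ be a pattern of one of $G_i$ and $G_{i+1}$. Suppose that none of its vertices of degree at most 4 in that graph is touched. Each edge of $P$ is at a linkpoint, so $P$ is a subgraph of both graphs. Its vertices of degree at most 4 have the same degree in both. Its other vertices are adjacent to untouched linkpoints, so they are branchpoints in both, since both graphs are reduced. Hence $P$ is a pattern of both graphs, with the same coefficients.

It thus suffices to examine, in each of the two graphs, the patterns through touched vertices of degree at most 4. By Lemma 1, all lists and rates can be updated in $O(k_i)$ time.

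*Making the choice in Step 1.* Call $v$ *critical* in round $i$ if $w_i(v)<\delta_i\rho_i(v)$. Only a critical vertex can violate (R1). Every pattern without a critical vertex implicitly receives the amount $\delta_i$. The other patterns start with amount 0, so (R1) holds initially.

We scan these other patterns once. If raising $c_P$ to $\delta_i$ preserves (R1), we raise it. If not, we leave $c_P=0$ and put into $S_i$ a vertex of $P$ whose new weight would have become negative. The tentative new weight of that vertex is below $2\delta_i$, and it can only decrease during the scan. So (R1)–(R3) hold. Given the critical vertices, the scan takes time proportional to the sum of their degrees.

To bound this sum over all rounds, let $j$ be the first round in which $v$ is critical. Then $w_j(v)<8\delta_jd_j(v)$. By Eq. 3, in every round $i\ge j$ that $v$ survives, it is charged at least $\delta_jd_{i+1}(v)/2$. By (R1),
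$$\sum_{i>j:\ v\in V_i}d_i(v)\le16\,d_j(v).$$
All scans together therefore take $O(N)$ time.

*Finding the critical vertices.* A vertex outside the scanned patterns is charged exactly $\delta_i\rho_i(v)$. So each vertex stores a record $(t_j,w_j(v),\rho)$, from which its weight in a later round $i$ is read as $w_j(v)-\rho\,(t_i-t_j)$. The record is rewritten only after a round in which the vertex belongs to a scanned pattern or changes its rate. This happens $O(N)$ times in total.

While a record is unchanged, its vertex first becomes critical in the round $i$ for which
$$t_i\le t_j+\lfloor w_j(v)/\rho\rfloor<t_{i+1}.$$
We keep the vertex in a doubly linked bucket for that round. It is moved when its record is rewritten, and removed when it leaves the graph.

The index $i$ is found in constant time. The middle term is an integer of size $O(N^3)$, so its leading bit is found by a constant number of lookups in a table of size $O(N)$. Only a constant number of the $t_i$ lie between consecutive powers of two, and we tabulate them in advance.

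*Phase 2.* We restore $G_{\ell-1},\dots,G_0$ by undoing the log. In $G_i$ we test each $v\in S_i$ once, and discard it if it is not anchored. One pass suffices, because anchored vertices stay anchored.

To test $v$, search the current forest from each neighbor of $v$ that lies in it. Stop a search as soon as the vertices reached have total excess at least 3. Since $G_i$ is reduced, each search takes constant time. It either shows that the tree is large or finds the whole small tree, which we name by its least vertex.

The vertex $v$ is anchored exactly when it has a self-loop, two edges to large trees, or two edges to the same small tree. Marking the names in an array decides this in $O(d_i(v))$ time. The sets $S_i$ are disjoint, so Phase 2 takes $O(N)$ time. □

### 4.2 A Parallel Implementation

We use a CRCW PRAM with $O(N)$ processors. On inputs of size $O(N)$, it performs sorting, prefix sums, connected components, spanning forests and subtree sums deterministically in $O(\log N)$ time [Ja92]. It finds a maximal independent set deterministically in $O(\log^3N)$ time [GS89].

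**Theorem 9** RGA *can be implemented deterministically in $O(\log^4N)$ time on $O(N)$ processors.*

**Proof:** We find $\lambda$ by sorting and binary search. By Lemma 2, it suffices to perform each round of each phase in $O(\log^3N)$ time.

*Cleaning.* Take a spanning forest and mark the endpoints of the edges outside it. Repeated deletion of vertices of degree at most 1 leaves exactly these edges together with, in each tree, the smallest subtree containing its marked vertices. This subgraph is found by subtree sums. We then replace each connected set of linkpoints by its lightest member. The patterns are listed using Lemma 1.

*Making the choice in Step 1.* Fix a power of two $Q=O(N)$ that bounds $\sum_Pa_P(v)$ for all vertices in all rounds. Write $\delta=\delta_i$, and start with all amounts equal to 0. Let $r(v)$ be the value of $w_{i+1}(v)$ under the current amounts. Call a pattern *open* if $c_P<\delta$ and all its vertices have $r(v)>2\delta$. While there are open patterns, perform the following *sweep* on them.

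1. Give each open pattern the increment $e_P=\min\{\delta/Q,\ \delta-c_P\}$. The *load* of $v$ is $\sum_{P\text{ open}}e_Pa_P(v)$.
2. Repeat $\log_2Q$ times: every open pattern all of whose vertices have load below $r(v)/2$ replaces $e_P$ by $\min\{2e_P,\ \delta-c_P\}$.
3. Add the increments to the amounts.

A load starts at no more than $\delta$. It grows only while it is below $r(v)/2$, and then at most doubles. So it never exceeds $r(v)$, and (R1) is preserved.

A pattern that is still open after a sweep was held back by a vertex with load at least $r(v)/2$. Loads are at most $Q\delta$, so that vertex had $r(v)\le2Q\delta$, and the sweep has at least halved $r(v)$. After $\log_2Q$ such halvings we have $r(v)\le2\delta$. A pattern has at most nine vertices, so no pattern is open after $O(\log N)$ sweeps.

The set $S_i=\{v:r(v)\le2\delta\}$ then satisfies (R2) and (R3). Each sweep takes $O(\log^2N)$ time. All amounts and weights are multiples of $1/Q$, so they have $O(\log N)$ bits.

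*Phase 2.* Let $U$ be the set of unanchored vertices of $S_i$ in the current VFS of $G_i$. Two vertices of $U$ *conflict* if they are adjacent, or are both adjacent to the same small tree. At most four edges leave a small tree, so there are $O(N)$ conflicts. We discard a maximal conflict-free set $I\subseteq U$, recompute $U$, and repeat until $U$ is empty.

Discarding $I$ creates no cycle. Such a cycle would pass through some $v\in I$. This vertex has no self-loop, no neighbor in $I$, and at most one edge to a large tree. So the cycle would use an edge from $v$ to a small tree. But that is the only edge between this tree and $I$, so it lies on no cycle.

It remains to bound the number of repetitions. For $v\in U$, give each edge $vx$ a *status*:

* 0 if $x$ is in the current VFS;
* $|T|\in\{1,\dots,7\}$ if $x$ is in a small tree $T$;
* 8 if $x$ is in a large tree.

Statuses never decrease, and $U$ only shrinks. If $v\in U$ is not discarded, it conflicts with some $u\in I$. Then some edge at $v$ that led to $u$, or to a small tree adjacent to $u$, now leads to the tree containing $u$. The status of this edge has increased.

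Hence after 33 repetitions $U$ has no vertex of degree at most 4. From then on, every discarded vertex has degree at least 5, so its new tree is large. Each further repetition thus raises a status to 8 at every vertex of $U$ that is not discarded. Two edges of status 8 give (A2), so $U$ is empty after 35 repetitions. □

The finite-weight vertices of a splitting graph are the vertices $v_{\rm out}$. The degree of $v_{\rm out}$ is one more than the number of children of $v$. The reduction of Section 2 therefore gives the following.

**Corollary 10** *Consider a Bayesian network with $n$ variables of arbitrary domain sizes, $m$ edges, and at most $k$ children per variable. Let $A^*$ be the least number of assignments of any of its loop cutsets. A loop cutset with at most*
$$(A^*)^{\,2-1/(40(k+1))}$$
*assignments can be found deterministically in $O(m+n)$ time, or in $O(\log^4(m+n))$ time on $O(m+n)$ processors.*

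## Remark.

We have not optimized the constants or compared RGA with MGA experimentally. Unlike MGA, RGA rounds its weights to integers. We do not know whether the ratio 2 can be reached in linear time on a real-number machine that has no rounding operation.

## References

[BBF99] V. Bafna, P. Berman and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM J. Discrete Math.* 12:289–297, 1999. Report version: DIMACS TR 96-29.

[BE85] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Math.* 25, 1985.

[BFPRT73] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. System Sci.* 7, 1973.

[BG94] A. Becker and D. Geiger. Approximation algorithms for the loop cutset problem. *Proc. UAI*, 1994. arXiv:1302.6787.

[BGNR94] R. Bar-Yehuda, D. Geiger, J. Naor and R. Roth. Approximation algorithms for the vertex feedback set problem with applications to constraint satisfaction and Bayesian inference. *Proc. SODA*, 1994.

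[Ca78] P. Camerini. The min-max spanning tree problem and some extensions. *Inform. Process. Lett.* 7, 1978.

[CCK26] K. Chandrasekaran, C. Chekuri and S. Kulkarni. An iterative rounding 2-approximation for Feedback Vertex Set via AI-assisted proof of an extreme point property. arXiv:2609.04414, 2026.

[CGHW98] F. Chudak, M. Goemans, D. Hochbaum and D. Williamson. A primal-dual interpretation of two 2-approximation algorithms for the feedback vertex set problem in undirected graphs. *Oper. Res. Lett.* 22:111–118, 1998.

[CH97] Z.-Z. Chen and X. He. Parallel algorithms for maximal acyclic sets. *Algorithmica* 19, 1997.

[GS89] M. Goldberg and T. Spencer. Constructing a maximal independent set in parallel. *SIAM J. Discrete Math.* 2, 1989.

[Ja92] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[KVY94] S. Khuller, U. Vishkin and N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex cover. *J. Algorithms* 17, 1994.

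[Op26] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

[Pe86] J. Pearl. Fusion, propagation, and structuring in belief networks. *Artificial Intelligence* 29, 1986.
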